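\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true]{hyperref}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}
\def\cE{\mathcal{E}}
\def\st{\mathrm{s}}
\def\rem{\mathrm{r}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{notation}[theorem]{Notation}

\title{Spectral Rigidity of Stochastic Operators Beyond\\ Small Cumulative Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Djellouli proved that a randomly perturbed sequence $r_n+g_n$, with $r_n\uparrow\infty$, is number rigid if $\sum_{i\le n}|g_i|=o(r_n)$ almost surely. We show that $\limsup r_n^{-1}\sum_{i\le n}|g_i|<1/2$ is enough and that the constant $1/2$ is optimal. For one-dimensional Schr\"odinger operators with confinement $|x|^m$ we then give a second pathwise criterion, which allows this ratio to be unbounded provided that the noise grows at a lower power than $m$ and is dominated by isolated jumps. As a consequence, if $\xi$ is a symmetric $\alpha$-stable L\'evy process with $0<\alpha<2$, the spectrum of $-\frac{d^2}{dx^2}+|x|^m+\xi$ on the line or the Dirichlet half-line is number rigid for every $m>1/\alpha$. This is the whole range in which the operator is bounded below. Rigidity was previously known for $m>2+2/\alpha$.
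\end{abstract}

\section{Introduction}

A point process on $\R$ is number rigid when the points outside a bounded set reveal how many points lie inside it. For the spectrum of a random operator, this means that an observer who is shown only the high energy levels can tell how many low ones have been withheld.

The notion goes back to \cite{GP,HS}, and it has been studied for determinantal processes and perturbed lattices, among other models (e.g.\ \cite{Buf,GK,PS}). For Schr\"odinger operators with stationary Gaussian noise, rigidity was obtained from Feynman--Kac formulas in \cite{GLGL,GLGLL,GL}; see \cite{DGL26} for optimal forms of the underlying white noise estimates. Heavy tailed noise calls for other tools. Building on \cite{DGL25}, Djellouli \cite{Dj} recently gave a criterion that involves neither moments nor independence.

In this paper we find the sharp form of that criterion. We then show that large jumps in a potential produce rigidity by a different mechanism, which keeps working far beyond the point where the criterion fails.

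\subsection{Motivation and Set-Up}

\begin{definition}
A locally finite point process $\Pi$ on $\R$ is \emph{number rigid} if, for each bounded Borel set $B$, the count $\Pi(B)$ agrees almost surely with a measurable function of $\Pi|_{B^c}$.
\end{definition}

The standard route to rigidity, due to Ghosh and Peres \cite{GP}, is to find test functions tending to $1$ whose linear statistics have vanishing variance. The approach of \cite{Dj} is pathwise instead. It concerns processes
\[
\Pi=\sum_{n\ge1}\delta_{r_n+g_n},
\]
where $r_1\le r_2\le\cdots\to\infty$ is deterministic and the $g_n$ are real random variables. In spectral problems, $r_n$ is an unperturbed eigenvalue and $g_n$ is its displacement.

\begin{prop}[{\cite[Proposition 1.8]{Dj}}]\label{prop:old}
If $\sum_{i\le n}|g_i|=o(r_n)$ almost surely, then $\Pi$ is number rigid.
\end{prop}

The principal example in \cite{Dj} is
\begin{equation}\label{eq:H}
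H_\xi=-\frac{d^2}{dx^2}+|x|^m+\xi(x)\quad\text{on }L^2(D),\qquad m>0,
\end{equation}
where $D=\R$, or $D=\R_+$ with a Dirichlet condition at $0$. When $\xi$ is a symmetric $\alpha$-stable L\'evy process, Proposition \ref{prop:old} yields rigidity for $m>2+2/\alpha$ \cite[Proposition 2.1]{Dj}. However, $H_\xi$ is bounded below with discrete spectrum as soon as $m>1/\alpha$. The remaining range contains the harmonic oscillator whenever $\alpha>1/2$. It is therefore natural to ask how far the hypothesis of Proposition \ref{prop:old} can be weakened, and what happens to \eqref{eq:H} past that limit.

\subsection{New Results}

We first answer the question about the hypothesis. Write $g^\pm=\max(\pm g,0)$ and
\[
\gamma_\pm=\limsup_{n\to\infty}\frac1{r_n}\sum_{i\le n}g_i^\pm .
\]

\begin{theorem}\label{thm:sum}
\begin{enumerate}[(i)]
\item If there is a deterministic $s\in(0,1)$ such that $\gamma_+<s$ and $\gamma_-<1-s$ almost surely, then $\Pi$ is number rigid. In particular, this holds if
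\begin{equation}\label{eq:half}
\limsup_{n\to\infty}\frac1{r_n}\sum_{i\le n}|g_i|<\frac12\quad\text{almost surely.}
\end{equation}
\item If $(g_n)$ has a trivial tail $\sigma$-field, it suffices that $\gamma_\pm<\infty$ and $\liminf (r_n+g_n)/r_n>0$ almost surely.
\item If $r_{n+1}/r_n\to1$, then for each $s\in(0,1)$ there are perturbations with $\gamma_+\le s$ and $\gamma_-\le1-s$ for which $\Pi$ is not number rigid. For $s=1/2$ they satisfy $\sum_{i\le n}|g_i|\sim r_n/2$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Section \ref{sec:sum}.
\end{proof}

By part (iii), further progress must use more than the size of these sums. For \eqref{eq:H} we use the jumps of the noise. Let $D_X=\{x\in D:|x|^m\le5X^m\}$ and
\[
\langle\xi\rangle_X^2=X^m\iint_{x,x'\in D_X,\ |x-x'|\le X^{-m/2}}|\xi(x)-\xi(x')|^2\,dx\,dx'.
\]
This is a quadratic variation whose mesh is the wavelength at energy $X^m$. An isolated jump of height $J$ contributes $J^2$.

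\begin{definition}\label{def:jump}
Fix $\beta,a,b,c>0$. A function $\xi$ is \emph{jump dominated at scale $X$} if $\xi=\xi^\st+\xi^\rem$ on $D_X$, where $\xi^\st$ is a step function and:
\begin{enumerate}
\item[(J1)] the jumps of $\xi^\st$ have magnitude at most $X^\beta$, and the absolute values of their locations are pairwise at least $X^{1-b}$ apart;
\item[(J2)] $\langle\xi^\rem\rangle_X\le X^{\beta-2c}$;
\item[(J3)] $\xi^\st$ has a jump of magnitude at least $X^{\beta-c}$ in $[X,X+X^{1-a}]$ and, if $D=\R$, another such jump in $[-X-X^{1-a},-X]$.
\end{enumerate}
\end{definition}

The following is our main result. Like Proposition \ref{prop:old}, it assumes no moments and no independence.

\begin{theorem}\label{thm:main}
There is an absolute constant $b_0\in(0,1)$ with the following property. Let $m>0$ and let $\xi$ be a measurable real random function on $D$ with locally bounded paths. The spectrum of $H_\xi$ is number rigid in each of the following cases.
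\begin{enumerate}[(i)]
\item Almost surely, $\xi(x)=o(|x|^m)$ and $\int_{D_X}|\xi|=o(X^{m/2})$.
\item There are deterministic scales $X_k\to\infty$ and deterministic exponents
\[
0<\beta<m,\qquad 0<a,c\le b\le b_0\min(1,m^2,m-\beta)
\]
such that, almost surely, $\xi(x)=O(|x|^\beta)$ as $|x|\to\infty$ and $\xi$ is jump dominated at scale $X_k$ for all large $k$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Sections \ref{sec:trace}--\ref{sec:end}.
\end{proof}

Part (ii) is the substantial one. In Proposition \ref{prop:levy} we apply it to L\'evy noise with tail index $\alpha\in(0,2)$, centered if $\alpha>1$, and obtain rigidity for all $m>1/\alpha$. Brownian motion has no jumps, and for it we do not improve on the range $m>3$ of \cite{Dj}.

The proof of Proposition \ref{prop:old} compares a smoothed count of the eigenvalues with a deterministic number. For large noise no such number is available. The count is still given, up to $o(1)$, by an integral of the potential over the classically allowed region, but that integral is random. We recover it from higher parts of the spectrum. A jump near the edge of the region reflects waves of higher energy and leaves a small oscillation in their eigenvalues. The phases of these oscillations give the classical action across the region, and the derivatives of the action in the energy give the missing integral.

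\begin{remark}
That discontinuities leave oscillating terms in a spectrum is well known. It is used in inverse problems \cite{Hald} and described by trace formulas with reflected orbits \cite{DJB,WYZ}. Those works treat a fixed set of singularities, whereas our potentials may have dense jumps and unbounded variation, also at the turning points. To handle this we borrow from Christ and Kiselev \cite{CK} the idea of combining mean square bounds in the energy with a dyadic decomposition in space. We are not aware of an earlier use of reflection phases to prove number rigidity.
\end{remark}

\begin{notation}
We write $f\lesssim g$ or $f=O(g)$ for a bound up to a constant that does not depend on the scale $X$. The distance from $\nu\in\R$ to $2\pi\Z$ is $\|\nu\|$. Probability spaces are standard.
\end{notation}

\section{Applications}

\subsection{Harmonic Oscillator with Bounded Noise}

Take $m=2$ and $D=\R$, so that $r_n=2n-1$. The min-max principle gives $|g_n|\le\|\xi\|_\infty$. By \eqref{eq:half}, the spectrum is number rigid for any noise with $\|\xi\|_\infty<1$ almost surely.

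The bound is sharp. If $\xi$ is the constant $1$ or $-1$ according to a coin toss, the spectrum is $\{2,4,\dots\}$ or $\{0,2,4,\dots\}$, which is not rigid. This example also shows that (J3) cannot be dropped from Theorem \ref{thm:main}(ii).

\subsection{Schr\"odinger Operator with Poisson Shot Noise}

Let $\xi(x)=-\sum_{i\le N}A_i\phi(x-x_i)$, where $\phi$ is bounded with compact support and $N$, $A_i$, $x_i$ are almost surely finite random variables. In \cite[Section 2.2]{Dj} rigidity is shown for confinement comparable to $|x|^m$ with $m>2$. Since $\xi$ is bounded and integrable, Theorem \ref{thm:main}(i) gives rigidity for every $m>0$ when the confinement is exactly $|x|^m$.

\subsection{Schr\"odinger Operator with L\'evy Perturbations}

Let $(\xi(x))_{x\ge0}$ be a L\'evy process whose L\'evy measure $\Lambda$ satisfies
\begin{equation}\label{eq:tail}
\Lambda(\{|z|>t\})=t^{-\alpha+o(1)}\quad\text{as }t\to\infty,\qquad 0<\alpha<2,
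\end{equation}
with $\E\xi(1)=0$ if $\alpha>1$. Asymmetry and a Gaussian component are allowed. If $D=\R$, let $(\xi(-x))_{x\ge0}$ be an independent process of this kind with the same $\alpha$.

\begin{prop}\label{prop:levy}
The spectrum of $H_\xi$ is number rigid for every $m>1/\alpha$. If $\xi$ is symmetric $\alpha$-stable and $m\le1/\alpha$, then $H_\xi$ is almost surely unbounded below.
\end{prop}

\begin{proof}
Let $m>1/\alpha$. Pick $\beta_0\in(1/\alpha,m)$ and set
\[
b=b_0\min(1,m^2,m-\beta_0),\quad c=b\min\Big(1,\frac{2/\alpha-1}{18}\Big),\quad a=\frac{\alpha c}4,\quad\beta=\min\Big(\beta_0,\frac1\alpha+\frac c2\Big).
\]
As $1/\beta<\alpha$, we have $\E\sup_{[0,1]}|\xi|^{1/\beta}<\infty$ \cite[Theorems 25.3 and 25.18]{Sato}. The Marcinkiewicz--Zygmund strong law, together with Borel--Cantelli between integer points, gives $\xi(x)=o(|x|^\beta)$ almost surely.

Let $\xi^\st$ collect the jumps of magnitude greater than $t=X^{(1-b/3)/\alpha}$. They occur at rate $X^{-1+b/3+o(1)}$. The expected number of pairs in $D_X$ that violate the separation in (J1) is therefore at most $X^{-b/3+o(1)}$. The expected number of jumps exceeding $X^\beta$ is $X^{1-\alpha\beta+o(1)}$, which also tends to $0$.

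The remainder $\xi^\rem$ is a L\'evy process on each half-line. By \eqref{eq:tail}, its variance at time $1$ is at most $t^{2-\alpha+o(1)}$. By Cauchy--Schwarz, so is its squared mean. Thus $\E|\xi^\rem(x)-\xi^\rem(x')|^2\le|x-x'|\,t^{2-\alpha+o(1)}$ for $|x-x'|\le1$, and
\[
\E\langle\xi^\rem\rangle_X^2\le Xt^{2-\alpha+o(1)}\le X^{2/\alpha-6c+o(1)}=o(X^{2\beta-4c}).
\]
Finally, $X^{1/\alpha-c/2}\ge\max(t,X^{\beta-c})$, and the number of jumps exceeding this level in either interval of (J3) is Poisson with mean $X^{\alpha c/4+o(1)}$.

Hence $\xi$ is jump dominated at scale $X$ with probability tending to $1$. Choose $X_k$ so that the failure probabilities are summable, and apply Theorem \ref{thm:main}(ii).

Now let $\xi$ be symmetric stable and $m\le1/\alpha$. Test $H_\xi$ on $X^{-1/2}u(x/X)$, where $u\in C_c^\infty(1,2)$ has unit norm. The result is $O(X^m)+X^{1/\alpha}\zeta_X$, where $\zeta_X$ has a nondegenerate symmetric stable law independent of $X$. With positive probability this is below $-X^{1/\alpha}$ for infinitely many integers $X$. Unboundedness from below is a tail event of the increments of $\xi$, so it has probability one.
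\end{proof}

\begin{remark}
For symmetric stable noise and $1/\alpha<m<2+2/\alpha$, the ratio in \eqref{eq:half} is almost surely unbounded. Indeed, $r_n+g_n\sim r_n$ by min-max, so a bounded ratio would keep $\Tr F(X^{-m}H_\xi)-\Tr F(X^{-m}H_0)$ bounded for a nonzero $F\ge0$ in $C_c^\infty(0,1)$. By Lemma \ref{lem:trace} and Taylor's formula, this difference divided by $X^{1+1/\alpha-m/2}$ converges in law along $(X_k)$ to a nondegenerate stable variable.
\end{remark}

\section{Proof of New Results}

Theorem \ref{thm:sum} follows from a closer look at the functional used in \cite{Dj}. For Theorem \ref{thm:main} we prove a trace formula (Section \ref{sec:trace}), describe short blocks of eigenvalues (Sections \ref{sec:wkb} and \ref{sec:block}), extract the phase of one jump from a block (Section \ref{sec:jump}), and combine these (Section \ref{sec:end}).

\subsection{Proof of Theorem \ref{thm:sum}}\label{sec:sum}

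In (i) and (ii) we have $\lambda_i:=r_i+g_i\to\infty$. For integers $R\ge1$ put
\[
Y_R=\frac1R\sum_i(R-\lambda_i)_+-\frac1R\sum_i(R-r_i)_+,\qquad Y=\limsup_{R\to\infty}Y_R .
\]
Omitting the points of a bounded set $B$ from the first sum turns $Y$ into $Y-\Pi(B)$. The latter is thus a measurable function of $\Pi|_{B^c}$. Since $\Pi(B)$ is an integer, it suffices to confine $Y$ to a deterministic open interval of length one.

We have $RY_R\ge-\sum_{r_i\le R}g_i^+$, so $Y\ge-\gamma_+$. For an upper bound, let $n$ be the last index with $\lambda_n<R$. Then $n\to\infty$ with $R$. An index $i<n$ contributes at most $g_i^-$ to $RY_R$, and an index $i>n$ contributes at most $0$. The index $n$ contributes at most $g_n^--(r_n-R)_+$. So, for $\gamma>\gamma_-$ and large $R$,
\begin{equation}\label{eq:Y}
RY_R\le\gamma r_n-(r_n-R)_+ .
\end{equation}
In case (i) we may take $\gamma<1$. The right side is then at most $\gamma R$, whence $-s<Y<1-s$. In case (ii) we have $r_n=O(R)$, so $Y$ is finite by \eqref{eq:Y}. Changing finitely many $g_i$ does not affect $Y$, so $Y$ is almost surely constant.

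For (iii), let $x_0=r_1-1$ and $x_n=r_n+s(r_{n+1}-r_n)$. Toss one fair coin, and set either $\lambda_n=x_n$ for all $n$ or $\lambda_n=x_{n-1}$ for all $n$. The sums telescope, and $(\gamma_+,\gamma_-)$ is $(s,0)$ or $(0,1-s)$, with the upper limits being limits. The two configurations differ only by the point $x_0$. \qed

\subsection{A Trace Formula and the Proof of Theorem \ref{thm:main}(i)}\label{sec:trace}

Fix a bounded Borel set $B$. Draw two copies $\xi,\tilde\xi$ of the noise that are conditionally independent given the spectrum outside $B$. Almost surely both satisfy the hypothesis of the theorem, and their spectra agree outside $B$. Let $\Delta$ be the difference of their eigenvalue counts in $B$. If $\Delta=0$ almost surely, the conditional law of the count is a point mass, which is rigidity. From now on we fix two such paths and prove that $\Delta=0$. Implicit constants may depend on the paths, and a tilde marks objects built from $\tilde\xi$.

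The substitution $x=Xy$ turns $X^{-m}H_\xi$ into
\[
P=-h^2\partial_y^2+q,\qquad h=X^{-1-m/2},\quad q=V+w,\quad V(y)=|y|^m,\quad w(y)=X^{-m}\xi(Xy).
\]
The rescaled set $X^{-m}B$ shrinks to $0$. Hence, uniformly for $F$ bounded in $C^1$ and supported in $[-2,1]$,
\begin{equation}\label{eq:Delta}
\Tr F(P)-\Tr F(\tilde P)=\Delta\,F(0)+o(1).
\end{equation}

If $D=\R_+$, we extend potentials evenly to $\R$. Put
\[
[f]^2=h^{-2}\iint_{V(y),V(y')\le5,\ |y-y'|\le h}|f(y)-f(y')|^2\,dy\,dy',
\]
so that $[w]\lesssim X^{-m}\langle\xi\rangle_X$. Fix a smooth even $\chi\ge0$ supported in $[-1,1]$ with integral $1$, and let $\bar f=f*h^{-1}\chi(\cdot/h)$. By Cauchy--Schwarz, with norms taken over $\{V\le4\}$,
\begin{equation}\label{eq:moll}
\|\bar f-f\|_2+h\|\bar f'\|_2+h^2\|\bar f''\|_2\lesssim h^{1/2}[f].
\end{equation}

\begin{lemma}\label{lem:trace}
There is an absolute constant $N$ such that the following holds. Suppose that $\xi(x)=o(|x|^m)$ and that $[w]\to0$ along a sequence $X\to\infty$. Then along this sequence, uniformly for $F$ bounded in $C^N$ and supported in $[-2,1]$,
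\[
\Tr F(P)=\frac1{2\pi h}\int_D\int_\R F(p^2+q(y))\,dp\,dy-\frac{F(0)}4\mathbf 1_{D=\R_+}+o(1).
\]
\end{lemma}

\begin{proof}
Note that $\sup|w|/(1+V)\to0$. Let $P^\flat$ be the operator with potential $\min(q,3)$. Take a smooth partition $\chi_1^2+\chi_2^2=1$ with $\chi_1$ supported in $\{V\le2.8\}$ and $\chi_2$ in $\{V\ge2.2\}$. The IMS localization formula gives
\[
P\ge P^\flat\ge\chi_1P\chi_1+2\chi_2^2-O(h^2).
\]
By min-max, each of the $O(1/h)$ eigenvalues of $P^\flat$ below $3/2$ is within $O(h^2)$ of the corresponding eigenvalue of $P$. We may thus replace $q$ by $\min(q,3)$, at a cost $O(h)$.

Now $q=3$ on $\{V\ge3.5\}$ and $[q]\le[w]+[V]\to0$. Here $[V]\to0$ because $V$ is continuous and locally of bounded variation. By \eqref{eq:moll},
\begin{equation}\label{eq:shift}
\|q(\cdot+t)-q\|_{L^2(\R)}\lesssim h^{1/2}(1+|t|/h)[q].
\end{equation}

Suppose that $D=\R$. Let $z$ range over a bounded set, with $\eta=|\im z|>0$. Let $G(y,y';z)$ be the kernel of $(P-z)^{-1}$. For a constant potential $u\in[-1,3]$ the kernel is $G_u(y-y')$, where
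\[
G_u(t)=\frac{e^{-\sqrt{u-z}\,|t|/h}}{2h\sqrt{u-z}},\qquad|G_u(t)|^2+|\partial_u(G_u(t)^2)|\lesssim\eta^{-C}h^{-2}e^{-c_1\eta|t|/h}.
\]
Here $c_1>0$ and $C$ is absolute. Applying the resolvent identity twice,
\begin{equation}\label{eq:res}
G(y,y;z)=G_u(0)-\int G_u(x-y)^2(q(x)-u)\,dx+O\Big(\frac1\eta\int|G_u(x-y)|^2|q(x)-u|^2dx\Big).
\end{equation}
Set $u=q(y)$ and integrate in $y$. The double integrals converge absolutely, with bounds polynomial in $1/\eta$ for fixed $h$. Exchanging $x$ and $y$ rewrites the linear term as
\[
-\frac12\iint\big(G_{q(y)}(x-y)^2-G_{q(x)}(x-y)^2\big)(q(x)-q(y))\,dx\,dy,
\]
which is again quadratic in $q(x)-q(y)$. So \eqref{eq:shift} yields
\[
\Big|\int\big(G(y,y;z)-G_{q(y)}(0)\big)dy\Big|\lesssim\eta^{-C}[q]^2 .
\]
The Helffer--Sj\"ostrand formula \cite[Section 2.2]{Dav} writes $F$ of a self-adjoint operator as an integral of its resolvent over a bounded set of $z$, with a weight of size $O(\|F\|_{C^N}\eta^{N-1})$. It sends $G(y,y;z)$ to the diagonal of $F(P)$ and $G_u(0)$ to $(2\pi h)^{-1}\int F(p^2+u)\,dp$. Taking $N>C+1$ proves the lemma on $\R$.

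If $D=\R_+$, the operator on $\R$ with the even potential is the direct sum of the Neumann and Dirichlet operators $P_{\rm Neu}$ and $P_{\rm Dir}$. Below $3$, the function $G(0,0;E)$ has its poles at the Neumann eigenvalues and its zeros at the Dirichlet ones. It is negative exactly between the $n$th Neumann and the $n$th Dirichlet eigenvalue, $n\ge1$. Hence
\[
\Tr F(P_{\rm Neu})-\Tr F(P_{\rm Dir})=-\frac1\pi\int F'(E)\arg G(0,0;E+i0)\,dE .
\]
Since $q(ht)\to0$ boundedly for each $t$, \eqref{eq:res} with $y=u=0$ gives $2hG(0,0;z)\to(-z)^{-1/2}$. The arguments are uniformly bounded harmonic functions in the upper half-plane, so their boundary values converge weak-$*$ to $\frac\pi2\mathbf 1_{E>0}$. The difference of traces therefore equals $F(0)/2+o(1)$, uniformly because $F'$ ranges over a precompact subset of $L^1$. Their sum is given by the case $D=\R$, and the lemma follows.
\end{proof}

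Under hypothesis (i) we have $h^{-1}\int_{V\le5}|w|\lesssim X^{-m/2}\int_{D_X}|\xi|\to0$. Consequently $[w]^2\lesssim h^{-1}\int_{V\le5}w^2\to0$, and replacing $q$ by $V$ in Lemma \ref{lem:trace} costs $o(1)$. The same is true for $\tilde q$. Choosing $F(0)=1$ in \eqref{eq:Delta} gives $\Delta=0$. This proves Theorem \ref{thm:main}(i), and also (ii) when $m>2+2\beta$.

\subsection{A Modified Pr\"ufer Angle}\label{sec:wkb}

For the rest of the paper we assume (ii) with $m\le2+2\beta$, and we let $X=X_k\to\infty$. Set
\[
\epsilon=X^{\beta-m},\qquad L=X^{3b},\qquad\tau=L^{-6}.
\]
Then $h\le\epsilon$, $h^m\le\epsilon$ and $|w|\lesssim\epsilon(1+V)$. In exponents, $C$ denotes an absolute constant that may change from line to line. We take $b_0\le1/10$ so small that $\epsilon X^{Cb}\to0$ for the finitely many values of $C$ that are needed.

Rescale Definition \ref{def:jump} as $w=w^\st+w^\rem$. The function $w^\st$ has $O(X^b)$ jumps, each of magnitude at most $\epsilon$. So $[w]^2\lesssim\epsilon^2X^b$, while $[w^\rem]\lesssim\epsilon X^{-2c}$. In particular Lemma \ref{lem:trace} applies.

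On $\{V\le4\}$ define
\[
f_1=\frac{\bar q-q}h,\qquad f_3=\frac{h\bar q''}4,\qquad f_5=\frac{5h(\bar q')^2}{16}.
\]
The index $j$ will always run over $\{1,3,5\}$. Define $f_1^\st$ and $f_3^\st$ by the same formulas with $w^\st$ in place of $q$. Let $f_5^\st=0$ and $f_j^\rem=f_j-f_j^\st$. Then
\begin{equation}\label{eq:f}
h|\bar q'|+h|f_j|\lesssim\epsilon,\qquad h\|f_j\|_2^2\lesssim\epsilon^2X^b,\qquad h\|f_j^\rem\|_2^2\lesssim\epsilon^2X^{-4c}.
\end{equation}
Indeed, the terms linear in $w$ are controlled by $|w|\lesssim\epsilon$ and \eqref{eq:moll}, and $h^3\int(\bar w')^4\lesssim\epsilon^2[w]^2\lesssim\epsilon^4X^b$. For $V$ we use
\[
|\bar V-V|+h^2|\bar V''|\lesssim h^2(|y|+h)^{m-2},\qquad|\bar V'|\lesssim(|y|+h)^{m-1}.
\]
Its contribution to $h\|f_j^\rem\|_2^2$ is $O((h^3+h^{2m})\log X)$, and $h^3+h^{2m}\le\epsilon^2(X^{-1}+X^{-m^2})$.

Where $E>\bar q(y)$, put
\[
\kappa(y,E)=\sqrt{E-\bar q(y)},\qquad v=\sum_jf_j\kappa^{-j},\qquad A(y,E)=\int_0^y\Big(\frac\kappa h+\frac v2\Big).
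\]
To a real solution of $-h^2\psi''+q\psi=E\psi$ we attach a continuous angle $\theta$ by
\begin{equation}\label{eq:angle}
\cot\theta=\frac1\kappa\Big(\frac{h\psi'}\psi+\sigma\Big),\qquad\sigma=\frac{h\kappa'}{2\kappa}=-\frac{h\bar q'}{4\kappa^2}.
\end{equation}
The Riccati equation for $\psi'/\psi$ gives $h\kappa\theta'=\kappa^2+(\bar q-q+\sigma^2-h\sigma')\sin^2\theta$. The bracket equals $h\kappa v$, so
\begin{equation}\label{eq:prufer}
\theta'=\partial_yA-\frac v2\cos2\theta .
\end{equation}
The function $A$ is close to the classical action. For $[y_1,y_2]\subset\{V\le2\}$ and $E\in[5/2,4]$,
\begin{equation}\label{eq:action}
A(y_2,E)-A(y_1,E)=\frac1h\int_{y_1}^{y_2}\sqrt{E-q}\,dy+O(\epsilon).
\end{equation}
To see this, expand $\sqrt{E-q}=\kappa+hf_1/(2\kappa)+O(h^2f_1^2)$ and integrate the $f_3$ term by parts. Then use \eqref{eq:f} and $h\int(\bar q')^2\lesssim\epsilon\int|\bar V'|+[w]^2\lesssim\epsilon$.

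Next we introduce the classical frequencies. For $y\in D$ with $V(y)\le E$, let
\[
T(E)=\int_{D\cap\{V<E\}}\frac{dx}{\sqrt{E-V(x)}},\qquad\omega(y,E)=\frac{2\pi}{T(E)}\int_{D\cap\{V<E\}\cap\{x\le y\}}\frac{dx}{\sqrt{E-V(x)}}.
\]
Then $\omega(y,E)=\Omega(yE^{-1/m})$, where $\Omega$ increases continuously from $0$ to $2\pi$ and $\Omega'\gtrsim1$. If $D=\R$, then $\omega(-y,E)=2\pi-\omega(y,E)$. Fix $\delta\in(0,1/10)$, depending only on $m$ and $D$, so small that
\begin{equation}\label{eq:edge}
\|\omega(y,E)\|\le\tfrac12\|\omega(1,E)\|\qquad\text{for }E\in\cE:=[3,3+\delta]\text{ and }3-\delta\le V(y)\le E.
\end{equation}
We call $D\cap\{V\le3-\delta\}$ the \emph{bulk}.

Partition $\cE$ into cells of length between $\tau/2$ and $\tau$. For a cell with midpoint $E_*$, let $[y_-,y_+]$ be the closure of $D\cap\{V\le E_*-4\tau\}$. For $y\in[y_-,y_+]$ and complex $z$ with $|z-E_*|\le2\tau$, we have $\re(z-\bar q)\ge\tau$. So $\kappa$, $v$ and $A$ are holomorphic in $z$ there. By \eqref{eq:f},
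\begin{equation}\label{eq:dA}
\partial_z^k\partial_yA=h^{-1}(\partial_z^k\kappa)\big(1+O(\epsilon\tau^{-3})\big),\qquad1\le k\le4.
\end{equation}

\begin{lemma}\label{lem:ms}
Let $f\in L^2[y_-,y_+]$ and $Z(E)=\int f\kappa^{-j}e^{2iA}dy$. For $k=0,1,2$,
\[
\int_{|E-E_*|\le\tau}|h^kZ^{(k)}(E)|^2\,dE\lesssim\tau^{-C}h\|f\|_2^2 .
\]
If $f$ is supported in the bulk, the same holds over $[3-\delta/2,3+2\delta]$ without the factor $\tau^{-C}$.
\end{lemma}

\begin{proof}
Insert a smooth cutoff supported in $|E-E_*|\le2\tau$ and expand the square. The resulting kernel is an integral in $E$ with phase $\Gamma(E)=2A(y,E)-2A(y',E)$. Its amplitude and the first two derivatives of the amplitude are $O(\tau^{-C})$. By \eqref{eq:dA}, $|\Gamma'|\gtrsim|y-y'|/h$ and $|\Gamma''|+|\Gamma'''|\lesssim\tau^{-2}|\Gamma'|$. Two integrations by parts bound the kernel by $O(\tau^{-C}(1+|y-y'|/h)^{-2})$, and Schur's test applies. In the bulk, $\kappa$ is bounded below and a fixed cutoff can be used.
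\end{proof}

\subsection{Blocks of Consecutive Eigenvalues}\label{sec:block}

Given $E\in\cE$, label the eigenvalues of $P$ in increasing order as $\lambda(n)$, so that $\lambda(0)$ is the first one in $[E,\infty)$. The points $y_\pm$ are those of the cell containing $E$.

\begin{lemma}\label{lem:block}
For all $E\in\cE$ outside a set of measure $o(1)$, there are functions $\mu(t)$ and $\phi(t)$ with the following properties. They are holomorphic for $|t|\le2L$ and real for real $t$, and $\phi=0$ if $D=\R_+$. Writing $\Phi(y,t)=\phi(t)+A(y,\mu(t))$ for $y\in[y_-,y_+]$, we have
\begin{equation}\label{eq:mu}
\mu(0)=E+O(h),\qquad\mu'=\frac{2\pi h}{T(E)}\big(1+O(L^{-2})\big),\qquad2\partial_t\Phi=\omega(y,E)+O(L^{-2}).
\end{equation}
For integers $|n|\le L$, we have $\lambda(n)-\mu(n)=O(h\epsilon X^{Cb})$, and more precisely
\begin{equation}\label{eq:lambda}
\lambda(n)=\mu(n)+\frac{\mu'(n)}{2\pi}\int_{y_-}^{y_+}v(y,\mu(n))\cos2\Phi(y,n)\,dy+O(h\epsilon^2X^{Cb}).
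\end{equation}
\end{lemma}

\begin{proof}
We work in one cell and discard a proportion $o(1)$ of it, uniformly over cells.

\emph{Step 1: the turning points.} Let $\psi_+$ be the solution at energy $z$ that is square integrable at $+\infty$, and let $M(z)=h\psi_+'(y_+)/\psi_+(y_+)$. This is a meromorphic Herglotz function. Its poles are the Dirichlet eigenvalues on $[y_+,\infty)$, and its zeros interlace with them. On this half-line $q\ge E_*-5\tau$, and $q\ge E_*+2\tau$ outside an initial interval of length $O(\tau)$. By Neumann bracketing, $M$ has $O(1+\tau^{3/2}/h)$ zeros and poles below $E_*+2\tau$. Discard all $E$ within $hL^2$ of one of them. The discarded measure is $O(hL^2+\tau/L)=o(\tau)$.

For the remaining $E$, the function $M(z)/M(E)$ omits $(-\infty,0]$ on the disc $|z-E|<hL^2$. Its logarithm thus has bounded imaginary part, and $M(z)/M(E)=1+O(\delta_0)$ for $|z-E|\le\delta_0hL^2$ if $\delta_0\le1/2$. On this smaller disc, the right side of \eqref{eq:angle} for $\psi_+$ at $y_+$ equals $x(1+O(\delta_0))+o(1)$, where $x=M(E)/\kappa(y_+,E)$ is real. For a small absolute $\delta_0$, these values lie in a small spherical disc about $x$, away from the branch points $\pm i$ of $\operatorname{arccot}$. The angle $\theta_+$ of $\psi_+$ at $y_+$ therefore has a bounded holomorphic extension. By Cauchy's estimate,
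\[
|\theta_+'(z)|\lesssim(hL^2)^{-1}\quad\text{on }U=\{|z-E|<\delta_0hL^2/2\}.
\]
If $D=\R$, treat the angle $\theta_-$ at $y_-$ of the solution that is square integrable at $-\infty$ in the same way. If $D=\R_+$, put $\theta_-=0$.

Let $\phi_0(z)=\theta_-(z)-A(y_-,z)$ and $\Theta(z)=\phi_0(z)+A(y_+,z)-\theta_+(z)$. The part of the allowed region outside $[y_-,y_+]$ contributes $O(\sqrt\tau)=O(L^{-3})$ to $T(E)$. Inside it, $\kappa(y,z)^2=(E-V(y))(1+O(\epsilon X^{Cb}))$ on $U$. Hence \eqref{eq:dA} gives, on $U$,
\begin{equation}\label{eq:Theta}
2h\,\partial_z\big(\phi_0+A(y,\cdot)\big)=\frac{T(E)\omega(y,E)}{2\pi}+O(L^{-2}),\qquad2h\Theta'=T(E)+O(L^{-2}).
\end{equation}
In particular $\Theta$ is injective on $U$, and its image contains a disc about $\Theta(E)$ with radius of order $L^2$.

\emph{Step 2: multiple reflections.} Bisect $[y_-,y_+]$ repeatedly until the pieces have length at most $h$. This takes $O(\log X)$ generations. For each interval $I$ that occurs, let $Z_I=\int_Ive^{2iA}dy$, and let $Z=Z_{[y_-,y_+]}$. We will use the Sobolev inequality
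\begin{equation}\label{eq:sob}
|u(E')|^2\lesssim\frac1h\int_{E'-h}^{E'+h}\big(|u|^2+h^2|u'|^2\big).
\end{equation}
Apply it to each $Z_I$ and to $hZ'$, and use Lemma \ref{lem:ms}, \eqref{eq:f} and Markov's inequality. After discarding a further proportion $O(X^{-b})$ of the cell, we get
\begin{equation}\label{eq:Z}
\sum_I|Z_I(E')|^2+h^2|Z'(E')|^2\le\epsilon^2X^{Cb}\qquad\text{for all real }E'\in U.
\end{equation}

Fix such an $E'$. Let $\theta$ solve \eqref{eq:prufer} with $\theta(y_-)=\theta_-$, and put $\vartheta=\theta-A$. Then $\vartheta(y_-)=\phi_0$ and $\vartheta'=-\frac12\re(ve^{2iA}e^{2i\vartheta})$. For $I=[y_1,y_2]$ set
\[
d_I=\Big|\vartheta(y_2)-\vartheta(y_1)+\tfrac12\re\big(e^{2i\vartheta(y_1)}Z_I\big)\Big|.
\]
In the last generation, $d_I\le(\int_I|v|)^2\le h\int_Iv^2$. If $I$ has left and right halves $I_1$ and $I_2$, then
\[
d_I\le d_{I_1}+d_{I_2}+|Z_{I_2}|\big(|Z_{I_1}|+d_{I_1}\big).
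\]
Since $\max_I|Z_I|\log X\to0$, iteration gives $d_{[y_-,y_+]}\lesssim\sum_I|Z_I|^2+h\int_{y_-}^{y_+}v^2\lesssim\epsilon^2X^{Cb}$. In other words,
\begin{equation}\label{eq:quant}
\theta(y_+)-\theta_+=\Theta-\tfrac12\re(e^{2i\phi_0}Z)+O(\epsilon^2X^{Cb})\quad\text{on }U\cap\R .
\end{equation}

\emph{Step 3: quantization.} The eigenvalues in $U$ are the energies at which the left side of \eqref{eq:quant} lies in $\pi\Z$. This continuous function meets $\pi\Z$ only by crossing it strictly upwards. Indeed, the difference of the ordinary Pr\"ufer angles increases strictly with the energy, and \eqref{eq:angle} is an orientation preserving change of angle. Consecutive eigenvalues thus correspond to consecutive multiples of $\pi$.

Let $\pi n_0$ correspond to $\lambda(0)$, so that $\pi n_0=\Theta(E)+O(1)$. Define $\mu(t)=\Theta^{-1}(\pi(n_0+t))$ and $\phi=\phi_0\circ\mu$. Then \eqref{eq:mu} follows from \eqref{eq:Theta}. By \eqref{eq:quant},
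\[
\lambda(n)=\mu\Big(n+\frac1{2\pi}\re(e^{2i\phi_0}Z)(\lambda(n))+O(\epsilon^2X^{Cb})\Big).
\]
By \eqref{eq:Theta} and \eqref{eq:Z}, the function $e^{2i\phi_0}Z$ is $O(\epsilon X^{Cb})$ and its derivative is $O(\epsilon X^{Cb}/h)$. This gives the bound on $\lambda(n)-\mu(n)$. It also lets us evaluate $e^{2i\phi_0}Z$ at $\mu(n)$ in place of $\lambda(n)$. As $\mu''=O(h)$ by Cauchy's estimate, Taylor's formula gives \eqref{eq:lambda}.
\end{proof}

\subsection{Reading a Jump from the Spectrum}\label{sec:jump}

For $E\in\cE$ and $\rho\in[1,1+X^{-a}]$, define
\[
S(E,\rho)=\frac{T(E)}{hL}\sum_{|n|\le L}\chi(n/L)\,e^{-in\omega(\rho,E)}\lambda(n).
\]
A jump of $w^\st$ at $y_*\in D$ is \emph{near} $\rho$ if $\big||y_*|-\rho\big|\le X^{-b}/3$. By (J1), at most one jump is near $\rho$.

\begin{lemma}\label{lem:jump}
For each $\rho$, the following holds for all $E\in\cE$ outside a set of measure $o(1)$, with bounds uniform in $\rho$. If no jump is near $\rho$, then $S(E,\rho)=O(\epsilon X^{-3c/2})$. If a jump of height $J$ at $y_*$ is near $\rho$, and $\varsigma$ is the sign of $y_*$, then
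\[
S(E,\rho)=ip\,\exp\Big(2i\varsigma\big(\phi(0)+A(y_*,\lambda(0))\big)\Big)+O(\epsilon X^{-3c/2})
\]
for some real $p$. If moreover $|y_*|=\rho$, then $|p|\gtrsim|J|$.
\end{lemma}

\begin{proof}
If $u$ is holomorphic on $|t|\le2L$, Cauchy's estimates and repeated summation by parts give, for every fixed $k$,
\[
\Big|\frac1L\sum_n\chi(n/L)u(n)e^{in\nu}\Big|\lesssim(L\|\nu\|)^{-k}\sup|u|.
\]
If $u$ is bounded and $\|\nu\|\ge X^{-2b}$, this is smaller than every power of $X$, and we call such terms negligible.

Insert \eqref{eq:lambda} into $S$. The contribution of $\mu(n)$ is negligible because $\|\omega(\rho,E)\|\gtrsim1$. By \eqref{eq:mu}, what remains is
\begin{gather*}
S(E,\rho)=\frac12\sum_\pm\sum_j\int_{y_-}^{y_+}f_j(y)\kappa(y,E)^{-j}e^{\pm2i\Phi(y,0)}W_j^\pm(y)\,dy+O(\epsilon^2X^{Cb}),\\
W_j^\pm(y)=\frac1L\sum_n\chi(n/L)\,u_j^\pm(y,n)\,e^{in(\pm\omega(y,E)-\omega(\rho,E))},
\end{gather*}
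where $u_j^\pm(y,t)=1+O(1/L)$ is holomorphic on $|t|\le2L$. By \eqref{eq:edge}, the integral outside the bulk is negligible. In the bulk we split $f_j=f_j^\rem+f_j^\st$.

\emph{The remainder.} Let $Z^\rem=\sum_j\int_{\rm bulk}f_j^\rem\kappa^{-j}e^{2iA}dy$. Performing the $y$ integral first, we see that the $f_j^\rem$ contribute $O(L^{-1}\sum_{|n|\le L}|Z^\rem(\mu(n))|)$. The points $\mu(n)$ have spacing of order $h$. By Cauchy--Schwarz and \eqref{eq:sob}, the square of the contribution is
\[
\lesssim\frac1{hL}\int_{|E'-E|\lesssim hL}\big(|Z^\rem|^2+h^2|(Z^\rem)'|^2\big)\,dE'.
\]
By the bulk case of Lemma \ref{lem:ms} and \eqref{eq:f}, the integral of this expression over $E\in\cE$ is $O(\epsilon^2X^{-4c})$. The contribution is therefore $O(\epsilon X^{-3c/2})$ outside a set of measure $O(X^{-c})$.

\emph{The steps.} The $f_j^\st$ are supported within distance $h$ of the jumps. We have
\[
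\|{\pm\omega(y,E)}-\omega(\rho,E)\|\gtrsim|{\pm y}-\rho|
\]
for both signs if $D=\R$, and for the upper sign if $D=\R_+$. For the lower sign on $\R_+$, discard all $E$ such that $\|\omega(y',E)+\omega(\rho,E)\|\le2X^{-2b}$ for some jump location $y'$ with $V(y')\le3-\delta/2$. The sum inside the norm lies in $[0,4\pi]$ and decreases in $E$ at a rate bounded below. There are $O(X^b)$ jumps, so the discarded measure is $O(X^{-b})$.

Now every term is negligible except that of a jump $y_*$ near $\rho$, taken with the sign $\varsigma$. Put $\kappa_*=\kappa(y_*,E)$. For $|y-y_*|\le h$, \eqref{eq:f} and Lemma \ref{lem:block} give $\kappa(y,E)=\kappa_*+O(\epsilon)$ and
\[
\Phi(y,0)=\phi(0)+A(y_*,\lambda(0))+\frac{\kappa_*(y-y_*)}h+O(\epsilon X^{Cb}),\qquad W_j^\varsigma(y)=W+O(1/L).
\]
Here $W=L^{-1}\sum_n\chi(n/L)e^{in(\omega(|y_*|,E)-\omega(\rho,E))}$. It is real because $\chi$ is even, and it tends to $1$ if $|y_*|=\rho$. Also $\int_{|y-y_*|\le h}|f_j^\st|\lesssim|J|\le\epsilon$. With $\hat\chi=\int\chi(t)e^{2i\kappa_*t}dt$, integration by parts gives
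\[
\int_{|y-y_*|\le h}\Big(\frac{f_1^\st}{\kappa_*}+\frac{f_3^\st}{\kappa_*^3}\Big)e^{2i\kappa_*(y-y_*)/h}dy=\frac{iJ(\hat\chi-1)}{2\kappa_*^2}-\frac{iJ\hat\chi}{2\kappa_*^2}=-\frac{iJ}{2\kappa_*^2}.
\]
For $\varsigma=-1$ we take the complex conjugate. The lemma follows with $p=-\varsigma JW/(4\kappa_*^2)$, since the errors $\epsilon/L$ and $\epsilon^2X^{Cb}$ are $O(\epsilon X^{-3c/2})$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(ii)}\label{sec:end}

\emph{Step 1: the actions agree modulo a lattice.} Apply Lemma \ref{lem:jump} to both paths, at the (at most four) values $\rho=|y_*|$ given by the jumps in (J3) of either path. For $E$ outside a set of measure $o(1)$ all conclusions hold together. For such $E$ and large $X$, the eigenvalues $\lambda(n)$ with $|n|\le L$ are the same for $P$ and $\tilde P$. Hence $S=\tilde S$.

At each of these $\rho$, one of the paths has $|p|\gtrsim\epsilon X^{-c}$, which is much larger than the error term. So the other path also has a jump near $\rho$. We obtain matched pairs $(y_i,\tilde y_i)$, independent of $E$, with signs $(\varsigma_i,\tilde\varsigma_i)$ and with $\big||y_i|-|\tilde y_i|\big|\le X^{-b}$. Comparing arguments in $S=\tilde S$,
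\begin{equation}\label{eq:match}
2\varsigma_i\big(\phi(0)+A(y_i,\lambda(0))\big)\equiv2\tilde\varsigma_i\big(\tilde\phi(0)+\tilde A(\tilde y_i,\lambda(0))\big)+O(X^{-c/2})\pmod\pi .
\end{equation}

If $D=\R_+$, then $\phi=\tilde\phi=0$, and we let $I=[0,y_1]$ and $\tilde I=[0,\tilde y_1]$.

If $D=\R$, neither $(\varsigma_i)$ nor $(\tilde\varsigma_i)$ is constant, by (J3). Then there are two indices on which both sequences differ. To find them, take $i,i'$ with $\varsigma_i\ne\varsigma_{i'}$. If $\tilde\varsigma_i=\tilde\varsigma_{i'}$, take $i''$ with the opposite value of $\tilde\varsigma$, and pair it with whichever of $i,i'$ has $\varsigma\neq\varsigma_{i''}$. Let $I$ be the interval between the two chosen points $y$, and $\tilde I$ the interval between their partners. Adding the two relations \eqref{eq:match} cancels $\phi(0)$ and $\tilde\phi(0)$.

In both cases, define
\[
\varphi(E)=\frac2{\pi h}\Big(\int_I\sqrt{E-q}\,dy-\int_{\tilde I}\sqrt{E-\tilde q}\,dy\Big).
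\]
By \eqref{eq:action}, $\varphi(\lambda(0))$ is within $O(X^{-c/2})$ of an integer. Since $V$ is even and the endpoints match in absolute value up to $X^{-b}$, we have $|\varphi'|\lesssim X^{-b}/h$. As $\lambda(0)=E+O(h)$,
\begin{equation}\label{eq:nearZ}
\operatorname{dist}(\varphi(E),\Z)\lesssim X^{-c/2}\quad\text{for all $E\in\cE$ outside a set of measure }o(1).
\end{equation}

\emph{Step 2: the derivatives of the actions agree.} Fix an integer $\ell>N$ with $a\ell>1+m/2$, and let $\gamma=c/(4\ell+4)$. There is an interval $[E_0,E_0+X^{-\gamma}]\subset\cE$ on at least three quarters of which \eqref{eq:nearZ} holds. Each derivative of $\varphi$ is $O(1/h)$ on $\cE$. So for a large fixed $d>\ell$, the Taylor polynomial $Q$ of degree $d$ of $t\mapsto\varphi(E_0+X^{-\gamma}t)$ at $0$ approximates that function within $O(X^{-c})$ on $[0,1]$.

Let $K=\lfloor\delta_1X^{c/2}\rfloor$ with $\delta_1>0$ small and fixed. Then $\cos(2\pi KQ)\ge2/3$ on three quarters of $[0,1]$, so
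\[
\Big|\int_0^1e^{2\pi iKQ(t)}dt\Big|\ge\frac14 .
\]
The polynomial van der Corput estimate \cite[Proposition 2.1]{SW} states that, for real coefficients $c_k$,
\[
\Big|\int_0^1e^{i(c_0+c_1t+\dots+c_dt^d)}dt\Big|\le C_d\Big(\max_{1\le k\le d}|c_k|\Big)^{-1/d}.
\]
Thus all nonconstant coefficients of $Q$ are $O(1/K)$. It follows that
\begin{equation}\label{eq:deriv}
|\varphi^{(k)}(E_0)|\lesssim X^{k\gamma-c/2}\le X^{-c/4},\qquad1\le k\le\ell+1 .
\end{equation}

\emph{Step 3: the counts agree.} Let $\Psi(u)=(1-u)^\ell(E_0-u)^{-\ell-1/2}$. Expanding $1-u=(E_0-u)-(E_0-1)$ shows that $\Psi$ is a combination, with bounded coefficients, of the functions $(E_0-u)^{1/2-k}$ for $1\le k\le\ell+1$. By \eqref{eq:deriv},
\[
\int_I\Psi(q)\,dy-\int_{\tilde I}\Psi(\tilde q)\,dy=o(h).
\]
Let $\Psi_+$ equal $\Psi$ for $u<1$ and $0$ otherwise. Apart from the endpoint $0$ on the half-line, the endpoints of $I$ have absolute value $1+O(X^{-a})$. So $\mathbf 1_I\Psi(q)$ and $\Psi_+(q)$ differ only on a bounded subset of $D$ where $|q-1|\lesssim X^{-a}$. There both are $O(X^{-a\ell})=o(h)$. The same holds for $\tilde I$, and therefore
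\begin{equation}\label{eq:Psi}
\int_D\Psi_+(q)\,dy-\int_D\Psi_+(\tilde q)\,dy=o(h).
\end{equation}

Finally, let $F(\lambda)=(1-\lambda)^{\ell-1/2}(E_0-\lambda)^{-\ell-1}$ on $[-1,1]$. Extend it by zero to the right of $1$, and cut it off smoothly on $[-2,-1]$. These functions are bounded in $C^N$ uniformly in $E_0\in\cE$, and $F(0)\ge4^{-\ell-1}$. Recall the beta integral
\[
\int_0^1\frac{t^{-1/2}(1-t)^{\ell-1/2}}{(x_1t+x_2(1-t))^{\ell+1}}\,dt=\mathrm B(\tfrac12,\ell+\tfrac12)\,x_1^{-1/2}x_2^{-\ell-1/2},\qquad x_1,x_2>0.
\]
For $-1\le u<1$, the substitution $\lambda=u+t(1-u)$ gives
\[
\int_\R F(p^2+u)\,dp=\int_u^1\frac{F(\lambda)}{\sqrt{\lambda-u}}\,d\lambda=\frac{\mathrm B(\frac12,\ell+\frac12)}{\sqrt{E_0-1}}\,\Psi_+(u),
\]
and the two outer expressions vanish for $u\ge1$. Since $q,\tilde q\ge-1$ for large $X$, Lemma \ref{lem:trace} and \eqref{eq:Psi} yield $\Tr F(P)-\Tr F(\tilde P)\to0$. By \eqref{eq:Delta}, $\Delta=0$. \qed

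\end{document}
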